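# Ranking Robustness with Few Uncertain Parameters and its Application to Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking robustness asks for a solution whose worst rank over all scenarios is as small as possible. With $p$ scenarios, some solution always stays ahead of about a $1/p$ fraction of all solutions. We ask what remains of this guarantee when there are infinitely many scenarios, but the $m$ cost coefficients depend affinely on $d$ parameters and ties are broken by a fixed linear rule.

For unconstrained problems the fraction is at least $2^{-d-1}$, which is asymptotically sharp. For matroids and for paths in acyclic graphs it is at least $m^{-O(d)}$, and it can be as small as $(d/m)^d$. For simple paths in arbitrary directed graphs it is at least $(\kappa m)^{-O(d^2)}$, provided that each arc length is positive and varies by a factor of at most $\kappa$. For cuts, a single parameter can make every solution the worst one in some scenario.

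**Keywords:** Robust Optimization, Solution Ranking, Parametric Optimization, Centerpoints, Shortest Paths

## 1 Introduction

During a flood, the travel times on hundreds of roads are uncertain, but they may all be driven by the water levels at two or three gauges. A planner who has to fix an evacuation route then faces an uncertainty set that is infinite and has small dimension.

Goerigk, Hamacher and Kinscherff [GHK18] proposed to judge a route by its worst rank over all scenarios. Let $K^*$ be the smallest worst rank attainable on the feasible set $\mathcal X\subseteq\{0,1\}^m$ under the uncertainty set $\mathcal U$. One motivation for their concept is to avoid the bottom percentiles in every scenario. The extent to which this is possible is measured by

$$\pi:=\frac{|\mathcal X|-K^*+1}{|\mathcal X|},\tag{1}$$

which we call the *ranking margin*. The proof of Theorem 3 in [GHK18] shows that $\pi\ge 1/|\mathcal U|$, a bound also known from fallback bargaining [BK01]. It says nothing when $\mathcal U$ is infinite.

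We ask whether the number of scenarios can be replaced by the number $d$ of parameters. For an unstructured list of alternatives, as in rank-regret queries on databases [ANZ+19], it cannot: if the costs are tangents to a convex parabola, each alternative is the worst for some parameter value. We show that for combinatorial problems the answer depends on $\mathcal X$. Table 1 summarizes the results, under the tie-breaking rule of Assumption 1.

| Feasible set | Lower bound on $\pi$ | Example with small $\pi$ |
|---|---|---|
| $\{0,1\}^m$ | $2^{-d-1}$ | $(1+O(d^{-1/2}))\,2^{-d-1}$ |
| Matroid bases, spanning trees | $m^{-O(d)}$ | $(d/m)^d$ |
| Paths in acyclic graphs | $m^{-O(d)}$ | $(d/m)^d$ |
| Simple paths in directed graphs, positive lengths varying by a factor of at most $\kappa$ | $(\kappa m)^{-O(d^2)}$ | $(d/m)^d$, for $\kappa=2$ |
| $s$–$t$ cuts | trivial | $1/\lvert\mathcal X\rvert$, for $d=1$ |

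*Table 1: Ranking margins with $d$ parameters.*

Geometrically, these are centerpoint theorems in which the center must itself be a solution. The general result of this kind, due to Basu and Oertel [BO17, Theorem 15], guarantees the reciprocal of the Helly number of the projected solution set. Remark 1 gives an instance where this reciprocal is at most $2^{-\sqrt m}$, while our bound is $1/4$.

The closest work on structured solution sets that we know is by Hrubeš and Yehudayoff [HY21]. They show that if all monomials of a polynomial project to distinct vertices of a convex polygon, then every monotone circuit for it has size at least proportional to the number of monomials. This corresponds to the extreme case $K^*=|\mathcal X|$ with $d=1$. It yields a solution that is never last. We need one that always beats an inverse-polynomial share of exponentially many others, for every fixed $d$, and also in graphs with cycles.

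Parametric optimization does not supply such a solution either. In an acyclic graph with $n$ nodes, one parameter can make $n^{\Omega(\log n)}$ different paths extreme [Car83]; see [CGR26] for upper bounds with several parameters. Our bounds for paths are polynomial nevertheless.

Section 2 contains definitions and negative examples. Unconstrained problems and matroids are treated in Section 3. In Section 4 we prove a centerpoint theorem for dynamic programs, which is applied to shortest paths in Section 5. Section 6 concludes the paper.

## 2 The Ranking Margin

We consider $\min\{c^\top x:x\in\mathcal X\}$ with $c\in\mathcal U$, where $m\ge2$, $1\le d\le m$, and

$$\mathcal U\subseteq\{c^0+\lambda_1c^1+\dots+\lambda_dc^d:\lambda\in\mathbb R^d\}.\tag{2}$$

Each scenario ranks $\mathcal X$ by increasing cost. We use the following special case of the consistent tie breaking in [GHK18]. It includes the lexicographic rule.

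**Assumption 1.** *Ties are broken by increasing value of $g^\top x$, where $g$ is a fixed vector and $x\mapsto g^\top x$ is injective on $\mathcal X$.*

A solution is *$K$-ranking robust* if its rank is at most $K$ in every scenario, and $K^*$ is the least $K$ for which such a solution exists. This is the solution-ranking variant of [GHK18]. The optimal value of their objective-ranking variant is never larger, so our upper bounds on $K^*$ apply to it as well.

**Definition 1.** *The **depth** of $x\in\mathcal X$ is*

$$\operatorname{depth}(x):=\min_{c\in\mathcal U}\frac{|\{y\in\mathcal X:c^\top y\ge c^\top x\}|}{|\mathcal X|}.$$

We have $\pi\le\max_x\operatorname{depth}(x)$, with equality if no scenario has ties.

**Lemma 1.** *There is a finite set $\mathcal U_0\subseteq\mathcal U$ such that, for all small $\varepsilon>0$, the set $\mathcal U_0+\varepsilon g$ has no ties and induces the same rankings as $\mathcal U$.*

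*Proof.* Choose one scenario $c$ for each of the finitely many rankings that occur. For small $\varepsilon$, the vector $c+\varepsilon g$ preserves all strict comparisons and resolves ties according to $g$. □

The new set is again of the form (2). In all proofs of lower bounds we therefore assume that $\mathcal U$ is finite and has no ties, and we look for a solution of large depth. Two examples show what can be hoped for.

**Example 1.** Join $d$ bundles of $q$ parallel arcs in series, so that $m=dq$. For $\lambda\in[1,q]^d$, give arc $j$ of bundle $i$ the length

$$3q^2+2j\lambda_i-j^2=3q^2+\lambda_i^2-(\lambda_i-j)^2\in[2q^2,4q^2].$$

The path with arcs $j_1,\dots,j_d$ is the unique worst path for $\lambda=(j_1,\dots,j_d)$. Hence $\pi=(d/m)^d$. The paths through all bundles are also the spanning trees of this graph.

**Example 2.** Consider $s$–$t$ cuts on the nodes $s,t,1,\dots,n$. Let $a_i=2^{i-1}$, $A=2^n-1$ and $\lambda\in[0,A]$. Give the edges $\{i,j\}$, $\{i,t\}$ and $\{s,i\}$ the costs $a_ia_j$, $\lambda a_i$ and $(A-\lambda)a_i$, respectively. If the $a_i$ on the side of $s$ sum to $a$, the cut costs

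$$a(A-a)+\lambda a+(A-\lambda)(A-a)=A^2-\lambda A+\lambda^2-(a-\lambda)^2.$$

It is the unique worst cut for $\lambda=a$, so $K^*=|\mathcal X|=2^n$. A similar parabola is used for clique polynomials in [HY21].

## 3 Unconstrained Problems and Matroids

Without constraints, the margin has a lower bound that is independent of $m$. The proof uses the standard rounding of a basic solution, and the example uses Knuth's balancing vectors [Knu86].

**Theorem 1.** *If $\mathcal X=\{0,1\}^m$, then $\pi\ge2^{-d-1}$. There are instances with $m=2d$ and $\pi\le(1+O(d^{-1/2}))\,2^{-d-1}$.*

*Proof.* Replacing $x$ by $2x-\mathbf 1$ preserves all rankings, so let $\mathcal X=\{-1,1\}^m$. Let $z$ be a vertex of

$$\{z\in[-1,1]^m:(c^j)^\top z=0,\ j=1,\dots,d\}$$

that minimizes $(c^0)^\top z$. This polytope contains $0$, so $c^\top z\le0$ for all $c\in\mathcal U$. The set $F=\{e:|z_e|<1\}$ has at most $d$ elements. Rounding $z$ to a nearest point $x\in\mathcal X$ gives

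$$c^\top x\le\sum_{e\in F}|c_e|\qquad\text{for all }c\in\mathcal U.$$

Fix $c$ and draw $y\in\mathcal X$ uniformly. With probability at least $2^{-d}$ we have $\sum_{e\in F}c_ey_e=\sum_{e\in F}|c_e|$. Independently, $\sum_{e\notin F}c_ey_e\ge0$ holds with probability at least $1/2$. Hence $\operatorname{depth}(x)\ge2^{-d-1}$.

For the example, let $v_j\in\{-1,1\}^d$ have exactly its first $j$ entries negative. For $\lambda\in\mathbb R^d$, let the solution $(x,y)\in\{-1,1\}^d\times\{-1,1\}^d$ have cost

$$\sum_{j=1}^d\lambda_j\,(3d^3x_j+v_j^\top y).$$

Fix $(x,y)$. The sequence $v_0^\top y,\dots,v_d^\top y$ moves in steps of size 2, and $v_d=-v_0$. Thus $|v_j^\top y|\le1$ for some $j\ge1$. Set $\lambda_j=d^2x_j$ and $\lambda_i=x_i$ for $i\ne j$, and let $(x',y')$ be at least as expensive as $(x,y)$.

Any change of $x$ lowers the cost by at least $6d^3$, while a change of $y$ raises it by less than $4d^3$. Hence $x'=x$. A decrease of $x_jv_j^\top y$ lowers the $j$-th term by at least $2d^2$, while the other terms rise by at most $2d(d-1)$ in total. Hence $x_jv_j^\top y'\ge-1$. These two conditions hold for a fraction $2^{-d}(\frac12+O(d^{-1/2}))$ of all solutions. □

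**Remark 1.** It matters that all solutions are counted equally. Encode Example 2 by $m=n^2$ unconstrained binary variables: $b_i$ for the side of node $i$, and $y_{ij},p_{ij}$ for $i<j$. Let $h$ be the sum of the expressions $b_i+b_j-y_{ij}-2p_{ij}$, multiplied by distinct powers of 7. Then $h=0$ holds for exactly $2^n$ vectors, in which $y$ indicates the edges cut by $b$.

Up to a term depending only on $\lambda$, the cut cost is linear in $(b,y)$. Add $C(2\lambda-A)h$ to it, with $C$ large. Every vector with $h\neq0$ is now worse than all cuts at $\lambda=0$ or at $\lambda=A$. So no vector has depth above $2^{-n}$ with respect to the uniform distribution on the cuts. A bound valid for all distributions, such as that of [BO17], therefore gives at most $2^{-\sqrt m}$ on this instance.

For matroids we use Brualdi's theorem [Bru69]: for any bases $x,y$ there is a bijection $\beta:x\setminus y\to y\setminus x$ such that every $x-e+\beta(e)$ is a basis. The counting step follows an idea of Dyer for knapsack solutions [Dye03].

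**Theorem 2.** *If $\mathcal X$ is the set of bases of a matroid, then $\pi\ge(2m^4)^{-d-2}$.*

*Proof.* Let $r$ be the rank and $B=m^2(2m^4)^{d+1}$. If $|\mathcal X|\le2B$, the claim follows from $\pi\ge1/|\mathcal X|$. Otherwise set $L=\lceil|\mathcal X|/B\rceil-1\ge2$.

Let $Y(c)$ be the set of the $L$ worst bases in scenario $c$, and let $\Delta_c(x)=\max_{y\in\mathcal X}c^\top y-c^\top x$. Scale each scenario by a positive factor so that $Y(c)=\{x:\Delta_c(x)\le1\}$. The scaled scenarios lie in a linear space of dimension at most $d+1$.

Call two of them equivalent if they give the same sign to each of the numbers

$$c_e-c_f-j/r^2\qquad(e\ne f,\ j=0,\dots,r^2).$$

Any $H$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom Hi\le(2H+1)^D$ sign patterns. Here $H<m^4$, so there are at most $(2m^4)^{d+1}$ classes.

Let $c,c'$ be equivalent. They order the elements in the same way, so they have the same worst basis $x^*$. Let $x\in Y(c)$. By Brualdi's theorem, $\Delta_c(x)$ is a sum of at most $r$ differences $c_e-c_{\beta(e)}$ belonging to exchanges of $x^*$. Each lies in $[0,1]$, and hence grows by at most $1/r^2$ when we pass to $c'$. Therefore $\Delta_{c'}(x)\le1+1/r$.

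If $x\ne x^*$, we apply the theorem in the other direction. It gives at most $r$ exchanges of $x$ whose cost increases under $c'$ sum to $\Delta_{c'}(x)$. One of them leads to a basis $x'$ with

$$\Delta_{c'}(x')\le(1-1/r)(1+1/r)\le1.$$

Thus every member of $Y(c)$ is within one exchange of $Y(c')$.

Fixing one $c'$ per class, we see that the sets $Y(c)$ of a class cover at most $m^2L$ bases. All classes together cover at most $BL<|\mathcal X|$ bases. Any remaining basis has depth at least $(L+1)/|\mathcal X|\ge1/B$. □

This proof shows that at most $m^{O(d)}L$ bases are ever among the $L$ worst. For paths in acyclic graphs, the corresponding statement fails already for $L=d=1$, by [Car83] with negated lengths. A different method is required.

## 4 Dynamic Programs

Our approach rests on the fact that $d$ parameters can rarely make more than $d$ independent parts of a solution unusually expensive at the same time.

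**Definition 2.** *Let $Y$ be a random affine function on $\mathbb R^d$ with finitely many outcomes. An outcome $y$ is **$\eta$-exposed** at $\lambda$ if $\Pr[Y(\lambda)\ge y(\lambda)]<\eta$.*

**Lemma 2.** *Let $k>d$ and $N\ge2$ be integers, and let $\eta=1/(2kN)$. Let $Y_1,\dots,Y_k$ be independent random functions as in Definition 2. The probability that all of them are $\eta$-exposed at some common point is at most $2\binom kdN^{d-k}$.*

*Proof.* As in [BL88], we compare with an independent sample. For each $i$, take $N$ independent copies $Y_{i1}=Y_i,Y_{i2},\dots,Y_{iN}$. Call a tuple $(j_1,\dots,j_k)$ *visible* if there is a point at which, for every $i$, copy $j_i$ is strictly larger than the other copies of $Y_i$.

We claim that there are always at most $\binom kdN^d$ visible tuples. Choose one witness point for each of them. Let $C_{ij}$ be the convex hull of the witnesses of the tuples with $j_i=j$. Copy $j$ of $Y_i$ is strictly largest throughout $C_{ij}$, so the sets $C_{i1},\dots,C_{iN}$ are disjoint.

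The lexicographic minimum of a nonempty intersection of finitely many compact convex sets in $\mathbb R^d$ is also the lexicographic minimum of the intersection of at most $d$ of them [Mat02, Lemma 8.1.2]. For a visible tuple, the lexicographic minimum of $\bigcap_iC_{ij_i}$ is therefore determined by $d$ of the pairs $(i,j_i)$. By disjointness, this point determines the whole tuple. The claim follows.

By symmetry, $(1,\dots,1)$ is visible with probability at most $\binom kdN^{d-k}$. Now condition on outcomes of $Y_1,\dots,Y_k$ that are all $\eta$-exposed at some $\lambda$. Then $\lambda$ is a witness for $(1,\dots,1)$ with probability at least $1-kN\eta=1/2$. This proves the bound. □

We use a weighted version of the hypergraph model of dynamic programming [MRC90].

**Definition 3.** *A **dynamic program** has finitely many states, including a start state $s_0$. Each state has a nonempty finite set of decisions, and different states have different decisions. Each decision has at most two successor states, a positive weight, and a cost that is affine in $\lambda\in\mathbb R^d$. The successor relation is acyclic.*

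*A **derivation** from a state is a tree consisting of one decision of that state and one derivation from each successor of the decision. We require that no state occurs twice in a derivation. The weight of a derivation $z$ is the product of the weights of its decisions, and its cost $f(z,\lambda)$ is the sum of their costs.*

Let $Z$ be a derivation from $s_0$, drawn with probability proportional to its weight. For a set $S$ of states or of decisions, we write $S\subseteq Z$ if all its members occur in $Z$.

Let $\mathcal T(v,H)$ be the class of partial derivations from $v$ whose undecided leaves are exactly the states in $H$, each occurring once. We equip each nonempty class with the distribution proportional to weight. If $S$ is a set of states with $s_0\in S\subseteq Z$, then cutting $Z$ at $S$ produces one *piece* for each $v\in S$. It is the subtree of $v$, truncated at the first states of $S$ strictly below $v$.

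**Lemma 3.** *Let $s_0\in S$ and $\Pr[S\subseteq Z]>0$. Conditioned on $S\subseteq Z$, the pieces are independent. The piece at $v$ has the distribution of a class $\mathcal T(v,H_v)$ that depends only on $S$ and $v$.*

*Proof.* Suppose that distinct states $v,w$ occur in a derivation and that $w$ is reachable from $v$ in the successor relation. By acyclicity, $w$ is not an ancestor of $v$. If $w$ were outside the subtree of $v$, we could replace that subtree by one containing $w$, and $w$ would occur twice. Hence $w$ is a descendant of $v$.

It follows that the ancestor relation on $S$, and with it every set $H_v$, is the same in all derivations containing $S$. Cutting and gluing are thus inverse bijections between these derivations and $\prod_{v\in S}\mathcal T(v,H_v)$. Weights multiply under gluing. □

**Theorem 3.** *Let a dynamic program have $M$ decisions, at most $\ell$ of which occur in any derivation. Let $k>d$ and $N$ be positive integers with $N^{k-d}\ge8\ell^k$. With probability at least $1/2$, the random derivation takes a value $z$ such that*

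$$\Pr[f(Z,\lambda)\ge f(z,\lambda)]\ \ge\ \tfrac14(M+1)^{1-k}(2kN)^{1-2k}\qquad\text{for all }\lambda\in\mathbb R^d.\tag{3}$$

*Proof.* Let $\eta=1/(2kN)$. Call a piece *exposed* at $\lambda$ if its cost function is $\eta$-exposed at $\lambda$ in the distribution of its class. This depends only on the piece and on $\lambda$. We exclude two events.

The first event is that $Z$ contains a set $S_0$ of $k$ states such that, after cutting at $S_0\cup\{s_0\}$, the pieces at $S_0$ are all exposed at a common point. By Lemmas 2 and 3, its probability is at most

$$\sum_{|S_0|=k}\Pr[S_0\subseteq Z]\cdot2\binom kdN^{d-k}\le2\binom\ell k\binom kdN^{d-k}\le2\ell^kN^{d-k}\le\frac14.$$

Call a set $F$ of fewer than $k$ decisions *rare* if $\Pr[F\subseteq Z]<\frac14(M+1)^{1-k}$. The second event is that $Z$ contains a rare set. There are at most $(M+1)^{k-1}$ sets of fewer than $k$ decisions, so this event also has probability at most $1/4$.

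Let $z$ avoid both events, and fix any $\lambda$. We process the states of $z$ one at a time, descendants before ancestors. At a state $v$, we examine its subtree, truncated at the first marked states below $v$. We mark $v$ if this piece is exposed at $\lambda$.

Suppose that at least $k$ states are marked, and let $S_0$ consist of the first $k$. All marked descendants of a state in $S_0$ belong to $S_0$. So cutting at $S_0\cup\{s_0\}$ gives exactly the pieces that were examined at these states. All of them are exposed at $\lambda$, contrary to the choice of $z$. Hence fewer than $k$ states are marked.

Let $F$ be the set of decisions that $z$ takes at marked states. Let $S$ consist of $s_0$, the marked states, and the successors of the decisions in $F$. Cut $z$ at $S$.

- The piece at a marked state is a single decision of $F$.
- There are at most $2k-1$ unmarked states $v\in S$. Every unmarked state of $S$ other than $s_0$ has a marked parent, so the first states of $S$ below $v$ are marked. Thus the piece at $v$ is the one that was examined, and it is not exposed.

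The event $F\subseteq Z$ says precisely that $S\subseteq Z$ and that $Z$ and $z$ have the same pieces at the marked states. Conditioned on this event, the other pieces of $Z$ are independent and have the distributions of their classes, by Lemma 3. Each of them costs at least as much as the corresponding piece of $z$ with probability at least $\eta$. Therefore

$$\Pr[f(Z,\lambda)\ge f(z,\lambda)]\ge\eta^{2k-1}\Pr[F\subseteq Z].$$

Since $F$ is not rare, (3) follows. □

We use two choices of parameters, $(k,N)=(2d,8\ell^2)$ and $(k,N)=(d+1,8\ell^{d+1})$. The right-hand side of (3) is then at least

$$\delta_1(M,\ell):=(M+1)^{-2d}(32d\ell^2)^{-4d}$$

and

$$\delta_2(M,\ell):=\tfrac14(M+1)^{-d}\big(16(d+1)\ell^{d+1}\big)^{-2d-1},$$

respectively.

## 5 Ranking Margins of Shortest Paths

Let $\mathcal X$ be the set of simple $s$–$t$ paths in a directed graph with $m$ arcs and $n\le2m$ nodes. We write $c(P)$ for the length of a walk $P$ in scenario $c$.

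### 5.1 Acyclic Graphs

**Theorem 4.** *Let the graph be acyclic, with arbitrary real lengths, and let every $s$–$t$ path have at most $\ell\le m$ arcs. Then*

$$\pi\ge\delta:=\max\{\delta_1(m,\ell),\delta_2(m,\ell)\}\ge m^{-O(d)}.$$

*Moreover, at least half of all $s$–$t$ paths are $(\lfloor(1-\delta)|\mathcal X|\rfloor+1)$-ranking robust.*

*Proof.* Delete all nodes that lie on no $s$–$t$ path. Take the nodes other than $t$ as states, with start state $s$, and their outgoing arcs as decisions of weight 1. The cost of an arc is its length. Its successor is its head, unless the head is $t$. Then $Z$ is a uniformly random path, and by Theorem 3 at least half of all paths have depth at least $\delta$. □

A uniformly random path can be drawn by counting paths in reverse topological order. The guarantee is thus met with probability at least $1/2$ without knowing $\mathcal U$.

For short paths, $\delta_2$ and Example 1 determine the exponent exactly. For fixed $d$ and fixed $\ell\ge d$, the smallest margin over acyclic graphs with at most $m$ arcs is $\Theta(m^{-d})$. For fixed $d$ and $d\le\ell\le m^{o(1)}$, it is $m^{-d+o(1)}$.

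### 5.2 General Directed Graphs

When there are cycles, the parts of a random simple path are dependent, because they must avoid each other. We cannot apply Theorem 3 to walks instead, since simple paths may form a tiny share of all walks.

We therefore group subpaths of nearly equal length. For two groups joined by a heavy arc, either all combinations are simple, or one intersection gives a shortcut that is at least as good as every path through these groups. In the second case, the shortcut represents all those paths, and its weight records their number.

**Theorem 5.** *Let the graph be arbitrary. Suppose that $0<c_e\le\kappa c'_e$ for all arcs $e$ and all $c,c'\in\mathcal U$. Then $\pi\ge(\kappa m)^{-O(d^2)}$.*

*Proof.* After applying Lemma 1 and doubling $\kappa$, we may assume that $\mathcal U$ is finite and has no ties. Put $w_e=\min_{c\in\mathcal U}c_e$, so that $0<w_e\le c_e\le\kappa w_e$.

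Let $D\le d+1$ be the dimension of the linear span of $\mathcal U$. Choose a basis $b^1,\dots,b^D\in\mathcal U$ of maximum volume, that is, a barycentric spanner [AK04]. By Cramer's rule, every scenario is a linear combination of this basis with coefficients in $[-1,1]$. With $v(P)=(b^1(P),\dots,b^D(P))$ we obtain

$$|c(P)-c(Q)|\le D\,\|v(P)-v(Q)\|_\infty\qquad\text{for all }c\in\mathcal U.\tag{4}$$

*Types.* Fix a total order of the arcs in which $w_e$ is nondecreasing. Every simple path $P$ with at least one arc decomposes uniquely as $P=P'eP''$, where $e$ is its largest arc in this order. We call $e$ the *top arc*. The parts $P'$ and $P''$ may be single nodes. Repeating this decomposition gives the Cartesian tree of $P$ [Vui80].

Let $\varepsilon=1/(2Dn)$. Define $\rho(P)=0$ if $P$ is a single node. Otherwise, obtain $\rho(P)$ by rounding each coordinate of $\rho(P')+v(e)+\rho(P'')$ down to a multiple of $\varepsilon w_e$. By induction, a path with $h$ arcs and top arc $e$ satisfies

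$$\rho(P)\in[0,n\kappa w_e]^D\quad\text{and}\quad v(P)-\rho(P)\in[0,h\varepsilon w_e]^D.\tag{5}$$

The *type* of $P$ consists of its first node, its last node, its top arc and $\rho(P)$. Each single node forms a type of its own. We consider only types of simple paths, and write $\mathcal P_\tau$ for the set of simple paths of type $\tau$. By (5), the number of types is

$$T\le n+n^2m(2Dn^2\kappa+1)^D=(\kappa m)^{O(d)}.$$

By (4) and (5), two paths $P,Q$ of the same type with top arc $e$ satisfy

$$|c(P)-c(Q)|\le w_e/2\qquad\text{for all }c\in\mathcal U.\tag{6}$$

*Splits.* The *split* of $P=P'eP''$ is $\sigma=(\tau',e,\tau'')$, where $\tau'$ and $\tau''$ are the types of $P'$ and $P''$. It determines the type of $P$. Again we consider only splits of simple paths.

Call $\sigma$ *safe* if every path in $\mathcal P_{\tau'}$ is node-disjoint from every path in $\mathcal P_{\tau''}$. In that case, the paths with split $\sigma$ are exactly the paths $Q'eQ''$ with $(Q',Q'')\in\mathcal P_{\tau'}\times\mathcal P_{\tau''}$.

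If $\sigma$ is unsafe, choose $Q'\in\mathcal P_{\tau'}$ and $Q''\in\mathcal P_{\tau''}$ with a common node. Let $R_\sigma$ be the walk that follows $Q'$ up to this node and continues along $Q''$. All arcs in paths of type $\tau'$ or $\tau''$ are smaller than $e$. Hence (6) gives, for every path $P=P'eP''$ with split $\sigma$ and every $c\in\mathcal U$,

$$c(R_\sigma)\le c(Q')+c(Q'')\le c(P')+c(P'')+w_e\le c(P).\tag{7}$$

*The dynamic program.* The states are the types and a start state. The decisions are as follows.

- The start state has one decision for each type of an $s$–$t$ path. It has that type as successor, cost 0 and weight 1.
- A single-node type has one decision, with no successor, cost 0 and weight 1.
- A safe split $(\tau',e,\tau'')$ is a decision of the type it determines. It has successors $\tau',\tau''$, cost $c_e$ and weight 1.
- An unsafe split $\sigma$ is a decision of the type it determines. It has no successor and cost $c(R_\sigma)$. Its weight is the number of simple paths with split $\sigma$.

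All costs are affine in $\lambda$. The successor relation is acyclic because top arcs decrease.

Decomposing a path $P\in\mathcal P_\tau$ recursively, and stopping at unsafe splits and single nodes, defines a derivation $\phi(P)$ from $\tau$. Every derivation $z$ from $\tau$ has the following properties.

1. Its weight equals $|\phi^{-1}(z)|$.
2. Its cost is the length of a fixed walk between the end nodes of $\tau$.
3. In every scenario of $\mathcal U$, its cost is at most the length of each path in $\phi^{-1}(z)$.

We verify these by induction. They are immediate for single nodes. For an unsafe split they follow from the choice of its weight and from (7). For a safe split they follow from the product description above. They extend to the start state, with $\phi$ defined on all of $\mathcal X$.

By Property 1, every derivation is of the form $\phi(P)$. The types occurring in it thus have distinct top arcs or are distinct nodes of $P$. So no state occurs twice, and a derivation has at most $2n$ decisions. The total number of decisions is $M\le2T+mT^2=(\kappa m)^{O(d)}$.

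*A deep path.* By Property 1, if $P\in\mathcal X$ is uniformly random, then $\phi(P)$ is distributed as $Z$. Theorem 3 gives a derivation $z$ such that, in every scenario, $\phi(P)$ costs at least as much as $z$ with probability at least $\delta_1(M,2n)$. By Property 3, the same is true of $P$.

By Property 2, the cost of $z$ is the length of an $s$–$t$ walk. Erasing its cycles gives a path $x\in\mathcal X$ that is no longer in any scenario. Hence

$$\operatorname{depth}(x)\ge\delta_1(M,2n)\ge(\kappa m)^{-O(d^2)}.\qquad\square$$

## 6 Conclusion

For fixed $d$, the guarantee $\pi\ge1/|\mathcal U|$ of [GHK18] can be replaced by a constant for unconstrained problems, and by an inverse polynomial in $m$ for matroids and for paths in acyclic graphs. In general directed graphs with positive lengths it can be replaced by an inverse polynomial in $m$ and $\kappa$. For cuts, one parameter is enough to destroy it.

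Several gaps remain. We have determined the exact exponent only for acyclic graphs with short paths. In general graphs, we do not know whether $O(d^2)$ can be lowered to $O(d)$, or whether the dependence on $\kappa$ is necessary. Finally, Theorem 5 is an existence result. Its weights count simple paths, so the proof does not give an efficient algorithm.
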